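# The Cost of Dynamic Range in Sparse Recovery from Modulo Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian modulo observations an efficient algorithm needs to estimate an $s$-sparse signal in $\mathbb R^n$ whose norm is $\gamma$ times the modulo period. Shah and Hegde proposed a method that uses $O(s\log n)$ observations when the measurements stay within two periods, and asked for an extension to arbitrarily many periods. We show that no polynomial-time extension can keep this sample complexity and tolerate slight noise, assuming that learning with errors (LWE) is exponentially hard. Once $\gamma$ exceeds $(\log\log n)^{1/2+o(1)}$, the number of observations must be $s\log n\cdot\exp(\Omega(\gamma^2/\log\log n))$. Under a sparse-secret form of the assumption, it must be $e^{\Omega(\gamma^2)}s\log n$ for all $\gamma$ above a constant, which is optimal up to the constant in the exponent. Exhaustive search needs only $O(s\log n)$ observations. Earlier reductions for this model, known in cryptography as continuous LWE, required $\gamma\gtrsim\sqrt{\log n}$.

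## I. Introduction

### A. Motivation

A modulo sensor avoids saturation by recording its input only up to multiples of a period $R$. In compressive acquisition, one observes

$$
y_i=\langle \mathbf a_i,\mathbf x\rangle+\nu_i \bmod R,\qquad i=1,\dots,m, \tag{1}
$$

where $\mathbf x\in\mathbb R^n$ is $s$-sparse, the $\mathbf a_i$ are standard Gaussian vectors, and $\nu_i\sim\mathcal N(0,\beta^2R^2)$ is a small noise term. We call $\gamma=\|\mathbf x\|_2/R$ the *dynamic range*.

Shah and Hegde [1] treat the noiseless problem when every $\langle\mathbf a_i,\mathbf x\rangle$ lies in $[-R,R]$. Their algorithm, MoRAM, is analyzed with $O(s\log n)$ observations, given a good initial estimate. Since $m$ Gaussian measurements spread over about $\gamma\sqrt{\log m}$ periods, their restriction amounts to $\gamma\lesssim1/\sqrt{\log m}$. They leave open the extension to more periods, and in principle to infinitely many.

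There is no statistical obstacle to this extension. Exhaustive search estimates the signals considered below from $O(s\log n)$ observations, however large $\gamma$ is. The natural efficient method, a thresholded first-order estimator, needs about $e^{4\pi^2\gamma^2}s\log n$. The question is whether a better algorithm can avoid the exponential factor.

### B. Our contributions

We give conditional lower bounds against all polynomial-time algorithms. Let $\mathbf x$ be a random $s$-sparse signal with entries of equal magnitude, independent of the measurement vectors, and let $s\le n^{1/2-\epsilon}$. Theorem 6 shows the following for any polynomial-time algorithm whose output has non-vanishing correlation with $\mathbf x$.

1. If LWE is exponentially hard, then for any inverse-polylogarithmic noise level and $\gamma^2\gtrsim\log\log n\cdot\log\log\log n$,
$$m\ \ge\ s\log n\cdot\exp\big(c\gamma^2/\log\log n\big).$$
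2. If the exponent of the time needed to solve LWE with a $k$-sparse secret is unbounded in $k$, then for any constant noise level and $\gamma\gtrsim1$,
$$m\ \ge\ s\log n\cdot\exp(c\gamma^2).$$

The constants depend on the exponent of the running time. The first bound needs $s\gtrsim\log\log n$ and the second needs $s\gtrsim1$.

Under the second assumption, the efficient sample complexity is therefore $e^{\Theta(\gamma^2)}s\log n$. This determines how far the setting of [1] can be widened. With $O(s\log n)$ slightly noisy observations, two periods can be replaced by any constant multiple of $\sqrt{\log m}$ periods, and by no more.

We also prove two variants. The bounds hold for exactly noiseless observations of a nearly sparse signal when $m=o(\sqrt n)$. They also hold for all $s\le n^{1-\epsilon}$ when one matrix has to serve all signals.

### C. Techniques

We start from a problem in which each sample consists of many uniform residues modulo 1, together with the noisy sum of $k$ of them. The task is to find out which ones are summed. Earlier reductions turn each residue into one entry of the measurement matrix. The signal coefficients must then be so large that a Gaussian entry times a coefficient is uniform modulo 1 up to inverse-polynomial error. This forces $\gamma\gtrsim\sqrt{\log n}$.

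We instead store each column of residues along a *random sparse direction* of the matrix, with about $s/k$ nonzero coordinates. The signal is the weighted sum of $k$ of these directions, and the others are decoys. A stored column may now be visibly non-Gaussian. It stays statistically hidden as long as its total log-likelihood ratio is a small fraction of the entropy $(s/k)\log n$ of its direction. Each row contributes about $e^{-\pi^2\gamma^2/k}$ to this ratio, which gives the bound on $m$.

This step alone produces a signal that depends on the matrix. To obtain an independent signal, the $k$ true directions must be exactly Gaussian, although the reduction does not know which they are. We achieve this by replacing a small fraction of the rows with *correction rows*. In such a row, all candidates for the same summand are drawn from one short interval, so the row is correct for every possible secret at once.

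### D. Paper organization

Section II reviews prior work, and Section III states the model and the assumptions. Section IV describes the reduction. Section V analyzes it and proves the main theorem. Section VI gives upper bounds and the two variants, and Section VII lists what remains open.

## II. Prior work

*Modulo recovery.* Modulo sensing has been developed for bandlimited signals [2] and for imaging with designed exposures [3]. For Gaussian measurements of sparse signals, Musa, Jung and Goertz [4] use message passing. Prasanna, Sriram and Murthy [5] show that $2s+1$ noiseless observations identify an $s$-sparse vector. Abdalla, Freeman, Ramos and Taylor [6] prove stability for random measurements with an overhead logarithmic in $\gamma$, but give no algorithm.

The general theory of nonlinear Gaussian observations [7]–[9] gives efficient estimators whose cost is governed by the correlation between the observation and the linear measurement. In (1) that correlation is exponentially small in $\gamma^2$. State evolution [18] predicts computational gaps in generalized linear models, but describes one family of algorithms.

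*Hardness from lattices.* Model (1) is the continuous LWE problem of Bruna, Regev, Song and Tang [11], who proved it hard for $\gamma$ of order $\sqrt n$. Gupte, Vafa and Vaikuntanathan [12] reduced standard LWE [10] to it and used $k$-sparse secrets to lower $\gamma$. Diakonikolas, Kane and Ren [13] sharpened that reduction. These are the closest results to ours.

All three are essentially insensitive to the number of samples. Such a reduction cannot reach $\gamma=o(\sqrt{\log n})$, where $s\cdot n^{o(1)}$ samples make the problem easy. Table I summarizes the comparison. On the algorithmic side, lattice reduction succeeds from $n+1$ samples when the noise is exponentially small [14]. So a lower bound like ours cannot hold for all $m$ without noise.

**Table I. Reductions to model (1).**

| Reduction | Dynamic range required | Sample sizes shown to be hard |
|---|---|---|
| [11] | $\sqrt n$ | any polynomial |
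| [12], [13] | $\sqrt{k\log n}$, with $k$ growing | any polynomial |
| Theorem 6(a) | $\sqrt{\log\log n\cdot\log\log\log n}$ | $e^{c\gamma^2/\log\log n}\,s\log n$ |
| Theorem 6(b) | a constant | $e^{c\gamma^2}s\log n$ |

*Borrowed tools.* Lifting residues to Gaussians by sampling their integer parts is taken from [12]. Lemma 5 is a version of the sparse-secret reduction of [12], which builds on Micciancio [15]; we prove the form that we need. Hiding a non-Gaussian law along a random direction, and analyzing it by second moments, follows Diakonikolas, Kane and Stewart [17]. Algorithm 1 is a form of the dyadic decomposition of Li and El Gamal [16]. The new step is the sample-sensitive reduction of Theorem 4.

## III. Preliminaries

### A. Notation

We write $[N]=\{1,\dots,N\}$ and identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. Logarithms are natural. The set $\mathcal S(n,s)$ consists of the unit vectors in $\mathbb R^n$ with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

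Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. By Poisson summation, the density of this law modulo 1 is

$$
\theta_\sigma(r)=\sum_{z\in\mathbb Z}\varphi_\sigma(r+z)=1+2\sum_{h\ge1}e^{-2\pi^2\sigma^2h^2}\cos(2\pi hr). \tag{2}
$$

Algorithms may be randomized and non-uniform. The *advantage* of a test is the absolute difference between its acceptance probabilities under two distributions. As is customary for continuous LWE, real numbers are stored with polynomially many bits, and we ignore the exponentially small errors from rounding and from truncating samplers.

### B. Mathematical model

We rescale so that $R=1$, and take $1\le\gamma\le n$ and $0<\beta\le1/2$. Under the law $\mathbb P$, the signal $\mathbf x$ is uniform on $\gamma\mathcal S(n,s)$, the matrix $\mathbf A\in\mathbb R^{m\times n}$ is Gaussian, and $\boldsymbol\nu\sim\mathcal N(0,\beta^2\mathbf I)$. The three are independent, and

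$$\mathbf y=\mathbf{Ax}+\boldsymbol\nu\bmod1.$$

Under the law $\mathbb Q$, the matrix $\mathbf A$ and the vector $\mathbf y$ have the same marginals but are independent. An estimator maps $(\mathbf A,\mathbf y)$ to a unit vector $\hat{\mathbf x}$, and its *correlation* is $\mathbb E|\langle\hat{\mathbf x},\mathbf x\rangle|/\gamma$.

### C. Hardness assumptions

In $\mathrm{LWE}(d,q,\alpha)$, a secret $\mathbf w$ is uniform in $\mathbb Z_q^d$. A sample is $(\mathbf h,\langle\mathbf h,\mathbf w\rangle/q+\nu\bmod1)$, with $\mathbf h$ uniform in $\mathbb Z_q^d$ and $\nu\sim\mathcal N(0,\alpha^2)$.

In the sparse-secret problem $\mathrm{SLWE}(N,k,\beta)$, a secret $(j_1,\dots,j_k)$ is uniform in $[N]^k$. A sample is $(\mathbf r,y)$, where $\mathbf r$ is uniform in $\mathbb T^{k\times N}$ and

$$y=\sum_{l=1}^k r_{l,j_l}+\nu\bmod1,\qquad\nu\sim\mathcal N(0,\beta^2).$$

In both problems the task is to distinguish independent samples with a common secret from uniform samples. The number of samples is limited only by the running time.

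**Assumption A.** For every integer $a\ge1$ there is $c_a>0$ such that, for all large $d$, no algorithm running in time $2^{c_ad}$ has advantage $2^{-c_ad}$ or more on $\mathrm{LWE}(d,d^{a+1},d^{-a})$.

**Assumption B.** For all $\beta>0$ and $K$ there is $k$ such that algorithms running in time $N^K$ have advantage $o(1)$ on $\mathrm{SLWE}(N,k,\beta)$ as $N\to\infty$.

Assumption A is exponential hardness of LWE with polynomial modulus. It is supported by Regev's reduction from worst-case lattice problems [10], for which the best known algorithms take exponential time. Assumption B is the analogue on $\mathbb T$ of the usual assumption on noisy sparse parities (see [19]). By Lemma 5, Assumption A gives its conclusion for $k$ of order $\log\log N$. We do not know whether it does so for constant $k$.

## IV. Constructing hard instances

The reduction has two stages: it corrects the law of the residues, and then embeds them in a matrix.

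Fix $\epsilon\in(0,1/2)$ and an integer $k$ with $2\le k\le\min(s,\log n)$. Write $s=t_1+\dots+t_k$, where each $t_l$ is $\lfloor s/k\rfloor$ or $\lceil s/k\rceil$, so that $t_l\ge s/(2k)$. Set

$$
N=\lfloor n^{\epsilon/8}\rfloor,\qquad n_0=\Big\lfloor\frac n{kN}\Big\rfloor,\qquad\sigma_l=\gamma\sqrt{t_l/s},
$$

$$
\omega=e^{-\pi^2\gamma^2/k},\qquad\delta=12k\omega,\qquad L=3+k/\beta^2.
$$

Throughout Sections IV and V-A we assume that $k\omega\le1/24$. Note that $e^{-2\pi^2\sigma_l^2}\le\omega$ for every $l$.

### A. Correcting the residues

In an SLWE sample the $k$ summed residues are uniform. We want them to have the density

$$F(\boldsymbol\zeta)=\prod_{l=1}^k\theta_{\sigma_l}(\zeta_l),\qquad\boldsymbol\zeta\in\mathbb T^k,$$

which is that of independent Gaussians modulo 1. Define $f$ and $g_y$ by

$$
F=(1-\delta)+\delta f,\qquad g_y(\boldsymbol\zeta)=f(\boldsymbol\zeta)\,\theta_\beta\Big(y-\sum_l\zeta_l\Big). \tag{3}
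$$

Lemma 1 shows that $f$ is a probability density. The input samples will supply the uniform part of $F$, and the following sampler supplies the rest. A *dyadic cube of level $J\ge0$* is a product of $k$ intervals of the form $[z2^{-J},(z+1)2^{-J})\subseteq[0,1)$ with $z$ an integer.

> **Algorithm 1: Correction sampler**
>
> 1. Draw $\boldsymbol\zeta\sim f$ and $\nu\sim\mathcal N(0,\beta^2)$. Put $y=\sum_l\zeta_l+\nu\bmod1$.
> 2. Draw $U$ uniformly from $(0,1)$ and put $T=Ug_y(\boldsymbol\zeta)$.
> 3. Call a dyadic cube with level $J$ and center $\mathbf c$ *certified* if $T\le g_y(\mathbf c)\exp(-L2^{-J})$.
> 4. Return $y$ and the largest certified cube $B$ that contains $\boldsymbol\zeta$.

### B. Embedding in a Gaussian matrix

> **Algorithm 2: Reduction**
>
> **Input:** samples $(\mathbf r_i,y_i)\in\mathbb T^{k\times N}\times\mathbb T$ for $i\in[m]$.
>
> 1. *Correct.* Independently for each $i$, keep the sample with probability $1-\delta$, and in that case put $B_i=\mathbb T^k$. Otherwise obtain a new $y_i$ and a cube $B_i=I_1\times\dots\times I_k$ from Algorithm 1, and redraw every $r_{i,l,j}$ independently and uniformly from $I_l$. Let $J_i$ be the level of $B_i$.
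> 2. *Lift.* For each entry $r=r_{i,l,j}$, draw $z\in\mathbb Z$ with probability $\varphi_{\sigma_l}(r+z)/\theta_{\sigma_l}(r)$, and put $v_{i,l,j}=(r+z)/\sigma_l$. Let $\mathbf v_{l,j}=(v_{i,l,j})_{i\in[m]}$.
> 3. *Embed.* Give each pair $(l,j)$ its own block of $n_0$ coordinates. Draw $\mathbf u_{l,j}$ uniformly from $\mathcal S(n_0,t_l)$, and draw a fresh $m\times n_0$ Gaussian matrix $\mathbf G$. Fill that block of $\mathbf A$ with
> $$\mathbf v_{l,j}\mathbf u_{l,j}^\top+\mathbf G(\mathbf I-\mathbf u_{l,j}\mathbf u_{l,j}^\top).$$
> Fill any remaining columns with independent Gaussians.
> 4. *Permute.* Regard the $\mathbf u_{l,j}$ as vectors in $\mathbb R^n$. Apply one uniformly random permutation to their coordinates and to the columns of $\mathbf A$.
>
> **Output:** $\mathbf A$, $\mathbf y$ and the vectors $\mathbf u_{l,j}$.

The vectors $\mathbf u_{l,j}$ are orthonormal and satisfy $\mathbf{Au}_{l,j}=\mathbf v_{l,j}$. The running time is a fixed polynomial in $n$, $m$ and $\log(1/\beta)$, with a degree that does not depend on $k$. To a secret $(j_1,\dots,j_k)$ we associate the signal

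$$
\mathbf x=\sum_{l=1}^k\sigma_l\mathbf u_{l,j_l}\ \in\ \gamma\mathcal S(n,s). \tag{4}
$$

We call the pairs $(l,j_l)$ *true* and all other pairs *decoys*.

## V. Mathematical analysis

### A. Correctness of the reduction

We first check the correction sampler.

**Lemma 1.** *We have $|\theta_{\sigma_l}-1|\le3\omega$, and $f$ is a probability density with values in $[1/2,3/2]$. In Algorithm 1, the point $\boldsymbol\zeta$ is uniform on $B$ conditionally on $(y,B)$. The level $J$ of $B$ satisfies $\Pr(J>j)\le2L2^{-j}$ for every integer $j\ge0$.*

*Proof.* By (2) and $\omega\le1/24$,

$$|\theta_{\sigma_l}-1|\le\frac{2\omega}{1-\omega}\le3\omega,\qquad|\theta_{\sigma_l}'|\le\frac{4\pi\omega}{(1-\omega)^2}\le14\omega.$$

Since $3k\omega\le1/8$, it follows that $|F-1|\le e^{3k\omega}-1\le\delta/2$ and $|\partial_lF|\le16\omega$. Hence $f$ takes values in $[1/2,3/2]$, integrates to 1, and satisfies $|\partial_l\log f|\le3/k$.

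The function $\theta_\beta(r)e^{r^2/2\beta^2}$ is a positive combination of exponentials, so it is log-convex. Thus $\psi=(\log\theta_\beta)'$ satisfies $\psi'\ge-\beta^{-2}$. As $\psi(0)=\psi(1)=0$, we get $|\psi|\le\beta^{-2}$. Therefore $\log g_y$ is $L$-Lipschitz in the $\ell_\infty$ norm.

The triple $(\boldsymbol\zeta,y,T)$ has density $\mathbf 1\{0<T\le g_y(\boldsymbol\zeta)\}$. Given $(y,T)$, the point $\boldsymbol\zeta$ is therefore uniform on $\{g_y\ge T\}$. By the Lipschitz bound, every certified cube lies inside this set. The maximal certified cubes are disjoint and are determined by $(y,T)$, and $B$ is the one containing $\boldsymbol\zeta$. So $\boldsymbol\zeta$ is uniform on $B$ given $(y,T,B)$, and hence also given $(y,B)$.

The Lipschitz bound also shows that the level-$j$ cube containing $\boldsymbol\zeta$ is certified whenever $U\le\exp(-2L2^{-j})$. This gives the tail bound, and shows that $B$ exists almost surely. ∎

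The next lemma shows that the true vectors have exactly the right law, and bounds the non-Gaussianity of the decoys.

**Lemma 2.** *Suppose that the input of Algorithm 2 consists of $\mathrm{SLWE}(N,k,\beta)$ samples with a fixed secret.*

1. *The true vectors $\mathbf v_{l,j_l}$ are independent with law $\mathcal N(0,\mathbf I_m)$. Given them, $\mathbf y$ has the law of $\sum_l\sigma_l\mathbf v_{l,j_l}+\boldsymbol\nu\bmod1$, with $\boldsymbol\nu\sim\mathcal N(0,\beta^2\mathbf I)$.*
2. *Given the true vectors, $\mathbf y$ and the cubes $B_i$, all entries of all decoy vectors are independent. An entry in row $i$ has density at most $2^{J_i}(1+4\omega)$ relative to $\mathcal N(0,1)$.*

*If the input is uniform, then $\mathbf y$ has the same law as above, and part 2 holds with every pair counted as a decoy.*

*Proof.* Rows are independent, so consider one row after step 1. Let $\boldsymbol\zeta$ be its vector of true residues. In a kept row, $(\boldsymbol\zeta,y)$ has density $\theta_\beta(y-\sum_l\zeta_l)$. In a correction row, $\boldsymbol\zeta$ is uniform on $B$ given $(y,B)$, whatever the secret is. By Lemma 1, $(\boldsymbol\zeta,y)$ then has density $g_y(\boldsymbol\zeta)$. By (3), the mixture has density

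$$F(\boldsymbol\zeta)\,\theta_\beta\Big(y-\sum_l\zeta_l\Big).$$

So the true residues are independent with densities $\theta_{\sigma_l}$. The difference $y-\sum_l\zeta_l$ is independent of them and has density $\theta_\beta$.

If a residue has density $p$ on $\mathbb T$, its lift has density $p(\sigma_lv)/\theta_{\sigma_l}(\sigma_lv)$ relative to $\mathcal N(0,1)$. Taking $p=\theta_{\sigma_l}$ proves part 1.

In both kinds of row, the decoy residues are conditionally independent and uniform on intervals of length $2^{-J_i}$ that are determined by $B_i$. Since $1/\theta_{\sigma_l}\le1/(1-3\omega)\le1+4\omega$, part 2 follows.

For uniform input, the same argument applies to all residues. The label of a kept row is uniform under both inputs, and correction rows ignore the input. So the law of $\mathbf y$ is unchanged. ∎

We now show that a mildly non-Gaussian vector is undetectable along a random sparse direction. Part 2 of the lemma is used only in Corollary 9.

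**Lemma 3.** *Let $\mathbf v\in\mathbb R^m$ have independent entries, with densities $\lambda_i\le M_i$ relative to $\mathcal N(0,1)$. Let $\mathbf u$ be uniform on $\mathcal S(n_0,t)$ and let $\mathbf G$ be a Gaussian matrix, all independent. Put $\mathbf W=\mathbf{vu}^\top+\mathbf G(\mathbf I-\mathbf{uu}^\top)$, and let $\chi^2$ be the chi-squared divergence of the law of $\mathbf W$ from that of $\mathbf G$.*

1. *With $\Lambda=\sum_i\log M_i$, we have $\log(1+\chi^2)\le(t^2/n_0)\,e^{2\Lambda/t}$.*
2. *Suppose that every $\lambda_i$ is even, that $\kappa>0$ satisfies $\kappa\ge\sum_i(M_i-1)$, and that $\xi:=4e\kappa e^{\kappa/t}/n_0\le1/2$. Then $\chi^2\le3\xi$.*

*Proof.* At a matrix with rows $\mathbf w_i$, the likelihood ratio is $\mathbb E_{\mathbf u}\prod_i\lambda_i(\langle\mathbf w_i,\mathbf u\rangle)$. Let $\mathbf u'$ be an independent copy of $\mathbf u$, and let $\rho=\langle\mathbf u,\mathbf u'\rangle$. Then

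$$
1+\chi^2=\mathbb E_{\mathbf u,\mathbf u'}\prod_{i=1}^m\mathbb E\big[\lambda_i(X)\lambda_i(X')\big], \tag{5}
$$

where $X,X'$ are standard normal with correlation $\rho$. Let $H$ be the number of coordinates common to the supports of $\mathbf u$ and $\mathbf u'$. Then $|\rho|\le H/t$, and

$$
\Pr(H=h)\le\mathbb E\binom Hh\le\binom th\Big(\frac t{n_0}\Big)^h. \tag{6}
$$

*Part 1.* Gaussian hypercontractivity [20, Ch. 11] states that $\mathbb E[\phi(X)\phi'(X')]\le\|\phi\|_p\|\phi'\|_{p'}$ whenever $p,p'\ge1$ and $\rho^2\le(p-1)(p'-1)$. Take $p=p'=1+|\rho|$. Since $\mathbb E\lambda_i=1$, we have $\mathbb E\lambda_i^{1+|\rho|}\le M_i^{|\rho|}$. So the $i$th factor in (5) is at most $M_i^{2|\rho|}$. With $z=e^{2\Lambda/t}\ge1$, inequality (6) gives

$$1+\chi^2\le\mathbb Ez^H=\sum_h(z-1)^h\,\mathbb E\binom Hh\le\Big(1+\frac{zt}{n_0}\Big)^t\le e^{zt^2/n_0}.$$

*Part 2.* An even function has no odd Hermite coefficients. The $i$th factor in (5) is therefore at most $1+\rho^2(\mathbb E\lambda_i^2-1)\le1+\rho^2(M_i-1)$. Hence $1+\chi^2\le\mathbb Ee^{\kappa\rho^2}$.

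Given $H=h$, the variable $t\rho$ is a sum of $h$ independent signs. If $h\le t^2/(4\kappa)$, the sub-Gaussian bound for such sums gives

$$\mathbb E[e^{\kappa\rho^2}\mid H=h]\le(1-2\kappa h/t^2)^{-1/2}\le1+2\kappa h/t^2.$$

If $h>t^2/(4\kappa)$, then (6) gives $\Pr(H=h)\le(4e\kappa/n_0)^h$, while $\rho^2\le h/t$. Since $\mathbb EH=t^2/n_0$, we conclude that

$$\chi^2\le\frac{2\kappa}{n_0}+\sum_{h\ge1}\xi^h\le3\xi.\qquad∎$$

Together these lemmas give the reduction, which uses no hardness assumption.

**Theorem 4.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for all $n$ large in terms of $\epsilon$. Let $s\le n^{1/2-\epsilon}$, $2\le k\le\min(s,\log n)$, $k\omega\le1/24$, and*

$$
m\le\frac{c_0\epsilon}{k^2\log L}\,e^{\pi^2\gamma^2/k}\,s\log n. \tag{7}
$$

*Put $\Delta=n^{-\epsilon/4}+8\log L/(\epsilon\log n)$.*

1. *On $\mathrm{SLWE}(N,k,\beta)$ input with any secret, the triple $(\mathbf A,\mathbf y,\mathbf x)$ given by Algorithm 2 and (4) is within total variation distance $\Delta$ of $\mathbb P$.*
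2. *On uniform input, $(\mathbf A,\mathbf y)$ is within total variation distance $\Delta$ of $\mathbb Q$.*

*Proof.* Let

$$\Lambda=\sum_{i=1}^m\log\big(2^{J_i}(1+4\omega)\big),\qquad\Lambda_0=\frac{\epsilon s\log n}{4k}.$$

The $J_i$ are independent and vanish in kept rows. In a correction row, the tail bound of Lemma 1 gives $\mathbb EJ=O(\log L)$ and $\mathbb EJ^2=O(\log^2L)$. Since $4\omega\le\delta$, there is an absolute constant $C_1\ge1$ with

$$\mathbb E\Lambda\le C_1m\delta\log L,\qquad\operatorname{Var}\Lambda\le C_1m\delta\log^2L.$$

Take $c_0=1/(96C_1)$. Then (7) says that $C_1m\delta\log L\le\Lambda_0/2$. By Chebyshev's inequality and $s\ge k$,

$$
\Pr(\Lambda>\Lambda_0)\le\frac{2\log L}{\Lambda_0}\le\frac{8\log L}{\epsilon\log n}. \tag{8}
$$

Consider the matrix before the final permutation. Condition on $\mathbf y$, on the cubes, and on the true blocks with their vectors $\mathbf u_{l,j_l}$. By Lemma 2, the decoy blocks are then independent, and each has the form treated in Lemma 3.

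Suppose that $\Lambda\le\Lambda_0$, so that $e^{2\Lambda/t_l}\le n^\epsilon$. For large $n$ we have $kN\le n^{\epsilon/4}$ and $n_0\ge n^{1-\epsilon/4}/2$. Kullback–Leibler divergence is at most $\log(1+\chi^2)$ and adds over independent blocks. So the divergence of all decoy blocks together from a Gaussian matrix is at most

$$n^{\epsilon/4}\cdot\frac{2n^{1-2\epsilon}}{n^{1-\epsilon/4}}\cdot n^\epsilon=2n^{-\epsilon/2}.$$

By Pinsker's inequality and (8), replacing all decoy blocks by fresh Gaussian matrices changes the law of $(\mathbf A,\mathbf y,\mathbf x)$ by at most $\Delta$.

After this replacement, part 1 of Lemma 2 shows that $\mathbf A$ is Gaussian and independent of the vectors $\mathbf u_{l,j_l}$. Since $\mathbf{Ax}=\sum_l\sigma_l\mathbf v_{l,j_l}$, it also shows that $\mathbf y$ has the required conditional law. The final permutation makes $\mathbf x$ uniform on $\gamma\mathcal S(n,s)$ and keeps it independent of $\mathbf A$. The resulting law is exactly $\mathbb P$.

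On uniform input every block is a decoy. The same replacement yields a Gaussian matrix independent of $\mathbf y$, and the resulting law is $\mathbb Q$. ∎

### B. The lower bound

We next connect SLWE to standard LWE, following [12], [15].

**Lemma 5.** *Let $\beta\ge(k+1)\alpha$. A test with advantage $\eta$ on $m$ samples of $\mathrm{SLWE}(N,k,\beta)$ yields a test for $\mathrm{LWE}(d,q,\alpha)$ with advantage at least*

$$\frac{\eta-\sqrt{q^d/N^k}}{2kN+1}.$$

*The additional time is polynomial in $m,k,N,d,\log q$ and the precision.*

*Proof.* By adding noise to the labels, we may assume that $\beta=(k+1)\alpha$. View $\mathbf r$ as a vector in $\mathbb T^{kN}$, and let $\mathbf z\in\{0,1\}^{kN}$ be the indicator of a random secret. Let $\mathbf Z$ be the identity matrix with the row $\mathbf z^\top$ appended. Then $\|\mathbf Z\|^2=k+1$, so we can define the randomized map

$$\Phi(\mathbf r')=\mathbf{Zr}'+\mathbf g\bmod1,\qquad\mathbf g\sim\mathcal N\big(0,\alpha^2((k+1)\mathbf I-\mathbf{ZZ}^\top)\big).$$

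Consider four distributions on $m$ samples. In each, one $\mathbf z$ is shared by all samples.

*$D_0$: apply $\Phi$ to independent uniform vectors.* In an output $(\mathbf r,y)$, the vector $\mathbf r$ is uniform and independent of $\mathbf g$. Moreover $y-\langle\mathbf z,\mathbf r\rangle=\langle(-\mathbf z,1),\mathbf g\rangle\bmod1$. The vector $(-\mathbf z,1)$ lies in the kernel of $\mathbf Z^\top$, so this inner product has variance $(k+1)^2\alpha^2$. Thus $D_0$ is the SLWE distribution.

*$D_1$: apply $\Phi$ to $\mathbf r_i'=\mathbf{Wh}_i/q+\boldsymbol\nu_i$.* Here $\mathbf W\in\mathbb Z_q^{kN\times d}$ and $\mathbf h_i\in\mathbb Z_q^d$ are uniform, and $\boldsymbol\nu_i\sim\mathcal N(0,\alpha^2\mathbf I)$. We pass from $D_0$ to $D_1$ by changing one coordinate of $\mathbf r'$ at a time. Each of these $kN$ steps is an LWE instance whose secret is a row of $\mathbf W$. Under $D_1$, the $i$th output is $\mathbf{ZWh}_i/q$ plus noise with law $\mathcal N(0,(k+1)\alpha^2\mathbf I)$, independent of $\mathbf z$ and $\mathbf W$.

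*$D_2$: replace $\mathbf{ZW}$ in this description by a uniform matrix over $\mathbb Z_q$.* For distinct secrets, $(\mathbf z-\mathbf z')^\top\mathbf W$ is uniform. So the collision probability of $\mathbf z^\top\mathbf W$ given $\mathbf W$ has mean at most $N^{-k}+q^{-d}$. By Cauchy–Schwarz, $D_1$ and $D_2$ are within total variation distance $\sqrt{q^d/N^k}$.

*$D_3$: uniform samples.* We pass from $D_2$ to $D_3$ in $kN+1$ further LWE steps, adding noise to raise the variance from $\alpha^2$ to $(k+1)\alpha^2$.

One of the $2kN+1$ LWE steps must carry the claimed advantage. ∎

We can now prove the main result. The parameters $s$, $\gamma$ and $m$ may depend on $n$ arbitrarily.

**Theorem 6.** *Fix $\epsilon\in(0,1/2)$ and $K\ge1$, and let $s\le n^{1/2-\epsilon}$. Consider either of the following settings, where $c,C>0$ are suitable constants depending only on the fixed quantities.*

*(a) Assumption A holds, an integer $b\ge1$ is fixed, $\beta\ge(\log n)^{-b}$, and*

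$$s\ge C\log\log n,\qquad\gamma^2\ge C\log\log n\cdot\log\log\log n,\qquad m\le e^{c\gamma^2/\log\log n}\,s\log n.$$

*(b) Assumption B holds, $\beta$ is fixed, and*

$$s\ge C,\qquad\gamma^2\ge C,\qquad m\le e^{c\gamma^2}s\log n.$$

*Then, as $n\to\infty$, every estimator running in time $n^K$ has correlation $o(1)$ under $\mathbb P$. Every test running in time $n^K$ has advantage $o(1)$ between $\mathbb P$ and $\mathbb Q$.*

*Proof.* We may assume that $m\le n^K$. Below we choose $k$ so that $2\le k\le\min(s,\log n)$ and

$$
\omega^{-1/2}\ge\frac{24k^2\log L}{c_0\epsilon},\qquad m\le\omega^{-1/2}s\log n. \tag{9}
$$

These inequalities imply the hypotheses of Theorem 4. In both settings $\log L=O(\log\log n)$, so $\Delta=o(1)$.

*From estimation to testing.* Given an estimator with correlation $\eta$, we build a test for $\mathrm{SLWE}(N,k-1,\beta)$.

1. Choose $l\in[k]$ and $j^*\in[N]$ uniformly.
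2. In each sample, insert a fresh uniform row at position $l$ of the array $\mathbf r$, and add $r_{l,j^*}$ to the label.
3. Run Algorithm 2 and apply the estimator to $(\mathbf A,\mathbf y)$.
4. Accept with probability $|\langle\hat{\mathbf x},\mathbf u_{l,j^*}\rangle|$.

On SLWE input, step 2 produces $\mathrm{SLWE}(N,k,\beta)$ samples. These samples and their secret are independent of $l$, and $j_l=j^*$. By (4),

$$\frac{|\langle\hat{\mathbf x},\mathbf x\rangle|}{\gamma}\le\sum_{l'=1}^k|\langle\hat{\mathbf x},\mathbf u_{l',j_{l'}}\rangle|.$$

So by Theorem 4 the test accepts with probability at least $(\eta-\Delta)/k$.

On uniform input, step 2 produces uniform samples that are independent of $(l,j^*)$. The vectors $\mathbf u_{l,1},\dots,\mathbf u_{l,N}$ are orthonormal, so the test accepts with probability at most $N^{-1/2}$.

The test runs in time $n^{K_1}$, where $K_1$ depends only on $K$. Let $\tau$ be the best advantage on $\mathrm{SLWE}(N,k-1,\beta)$ attainable in that time. We have shown that

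$$
\eta\le\Delta+k(N^{-1/2}+\tau). \tag{10}
$$

If step 3 applies a test between $\mathbb P$ and $\mathbb Q$ instead, Theorem 4 bounds the advantage of that test by $2\Delta+\tau$. It remains to choose $k$ so that (9) holds and $k\tau=o(1)$.

*Setting (b).* For large $n$ we have $n^{K_1}\le N^{16K_1/\epsilon}$. Let $k-1$ be the constant that Assumption B provides for $\beta$ and the exponent $16K_1/\epsilon$. Then $k\tau=o(1)$. Both $k$ and $L$ are constants, so (9) holds with $c=\pi^2/(2k)$ and a sufficiently large $C\ge k$.

*Setting (a).* Let $a=b+1$ and $d=\lceil C_2\log n\rceil$, and put $q=d^{a+1}$, $\alpha=d^{-a}$ and

$$k=1+\Big\lceil\frac{2d\log q}{\log N}\Big\rceil.$$

Choose the constant $C_2\ge1$ so that $2^{c_ad}$ exceeds both $n^2$ and the running time of the LWE test given by Lemma 5. This is possible because, for large $n$, that running time is at most a power of $n$ that does not depend on $C_2$.

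Now $k\le C_3\log\log n$ for a constant $C_3$. For large $n$ we have $k\alpha\le(\log n)^{-b}\le\beta$ and $N^{k-1}\ge q^{2d}$. Lemma 5, applied with $k-1$ in place of $k$, and Assumption A give

$$\tau\le q^{-d/2}+(2kN+1)n^{-2}=O(1/n).$$

Take $c=\pi^2/(2C_3)$ and $C=\max(C_3,4/c)$. Then $s\ge k$, and

$$\omega^{-1/2}\ge e^{c\gamma^2/\log\log n}\ge(\log\log n)^4.$$

Since $k^2\log L=O((\log\log n)^3)$, both parts of (9) hold for large $n$. ∎

## VI. Tightness and extensions

### A. Upper bounds

The following bounds are standard and are included for comparison. The first uses the estimator of [7], applied to $\sin(2\pi y_i)$.

**Proposition 7.** *There is an absolute constant $C$ such that, under $\mathbb P$, each of the following holds with probability at least $1-1/n$.*

1. *If $m\ge Ce^{4\pi^2\gamma^2}s\log n$, then the $s$ entries of $\frac1m\sum_i\sin(2\pi y_i)\mathbf a_i$ that are largest in absolute value give the support and the signs of $\mathbf x$.*
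2. *If $m\ge Cs\log n$, then every maximizer $\mathbf x'\in\gamma\mathcal S(n,s)$ of $\frac1m\sum_i\cos\big(2\pi(y_i-\langle\mathbf a_i,\mathbf x'\rangle)\big)$ satisfies $\|\mathbf x'-\mathbf x\|_2\le1/10$.*

*Proof.* Fix $\mathbf x$. Gaussian integration by parts gives

$$\mathbb E[\sin(2\pi y_i)\mathbf a_i]=2\pi e^{-2\pi^2(\gamma^2+\beta^2)}\mathbf x.$$

The coordinates of the summands are sub-Gaussian with an absolute constant. With probability at least $1-1/n$, every coordinate of the average is therefore within $O(\sqrt{\log n/m})$ of its mean. For large $C$, this is less than half the magnitude of the nonzero means. This proves part 1.

The objective in part 2 has mean $e^{-2\pi^2(\beta^2+\|\mathbf x-\mathbf x'\|_2^2)}$. When $\|\mathbf x-\mathbf x'\|_2>1/10$, this is below the mean at $\mathbf x$ by at least an absolute constant. Hoeffding's inequality and a union bound over at most $(2n)^s$ candidates complete the proof. ∎

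Part 1 matches Theorem 6(b) up to the constant in the exponent. Part 2 shows that the obstruction is purely computational.

### B. Noiseless observations

The observations in [1] are noiseless. Our bounds apply to such observations if the signal is allowed a small tail.

**Corollary 8.** *In either setting of Theorem 6, suppose also that $m=o(\sqrt n)$. Let $\mathbf x'=(\mathbf x,\mathbf w)\in\mathbb R^{2n}$, where $\mathbf w\sim\mathcal N(0,\beta^2\mathbf I/n)$ is an independent tail. Given a Gaussian matrix $\mathbf A'$ and the exact values $\mathbf A'\mathbf x'\bmod1$, every estimator running in time $n^K$ has correlation $o(1)$ with $\mathbf x$.*

*Proof.* Write $\mathbf A'=[\mathbf A\ \ \mathbf G]$. Given $\mathbf G$, the vector $\mathbf{Gw}$ has law $\mathcal N(0,\beta^2\mathbf{GG}^\top/n)$. Its mean Kullback–Leibler divergence from $\mathcal N(0,\beta^2\mathbf I)$ is $-\frac12\mathbb E\log\det(\mathbf{GG}^\top/n)$.

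The determinant of $\mathbf{GG}^\top$ is a product of chi-squared variables with $n,n-1,\dots,n-m+1$ degrees of freedom. Such a variable $V$ with $p$ degrees of freedom satisfies $\mathbb E\log V\ge-\log\mathbb E[1/V]=\log(p-2)$. The mean divergence is therefore at most

$$\frac m2\log\frac n{n-m-1}=o(1).$$

So appending an independent Gaussian matrix $\mathbf G$ to an instance of $\mathbb P$ reproduces the noiseless model, jointly with $\mathbf x$, up to total variation distance $o(1)$. Theorem 6 now applies. ∎

### C. Uniform recovery at larger sparsity

**Corollary 9.** *In either setting of Theorem 6, replace the condition $s\le n^{1/2-\epsilon}$ by $s\le n^{1-\epsilon}$, and fix $\eta>0$. For large $n$, no estimator running in time $n^K$ has the following property: with probability at least $\eta$ over a Gaussian $\mathbf A$, it attains correlation at least $\eta$ on every $\mathbf x\in\gamma\mathcal S(n,s)$. Here the correlation is averaged over the noise and the estimator's randomness.*

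*Proof.* Choose $k$ as in the proof of Theorem 6, and run Algorithm 2 with every sample kept. All entries $v_{i,l,j}$ are then independent. Their densities relative to $\mathcal N(0,1)$ are the even functions $1/\theta_{\sigma_l}(\sigma_lv)\le1+4\omega$.

Put $\kappa=4m\omega$. By (7), $\kappa\le\epsilon s\log n/(8k)$, so $e^{\kappa/t_l}\le n^{\epsilon/4}$. By part 2 of Lemma 3, each block has $\chi^2=O(n^{-\epsilon/2}\log n)$. There are at most $n^{\epsilon/4}$ independent blocks, so $\mathbf A$ is within total variation distance $o(1)$ of a Gaussian matrix.

On SLWE input we have $\mathbf y=\mathbf{Ax}+\boldsymbol\nu\bmod1$, with $\mathbf x$ as in (4) and $\boldsymbol\nu$ independent of $(\mathbf A,\mathbf x)$. The signal now depends on $\mathbf A$, but the assumed guarantee covers every signal. The estimator thus has correlation at least $\eta^2-o(1)$ on this instance. The argument leading to (10) gives

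$$\eta^2-o(1)\le k(N^{-1/2}+\tau)=o(1),$$

which is a contradiction. ∎

## VII. Discussion

For Gaussian measurements, the sample complexity $O(s\log n)$ of [1] cannot be retained by an efficient, noise-tolerant method once the dynamic range grows. This holds at any rate of growth under Assumption B, and from about $\sqrt{\log\log n}$ onward under Assumption A. The results do not restrict designed measurements, such as the multiple exposures of [3].

Four questions remain open.

1. Our constant $c$ depends on the running-time exponent $K$. We conjecture that the true exponent is $(4\pi^2-o(1))\gamma^2$ for every polynomial-time algorithm, when $1\ll\gamma^2\ll\min(s,\log n)$.
2. The factor $\log\log n$ in Theorem 6(a) arises because an LWE secret has $d\log q$ bits while Assumption A gives only $\Omega(d)$ bits of security. Deriving Assumption B from Assumption A would remove this factor at constant noise levels.
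3. For $s\gg\sqrt n$ we have a lower bound only for uniform recovery. At bounded $\gamma$ and $m\gg\sqrt n$, the norm of the first-order statistic distinguishes $\mathbb P$ from $\mathbb Q$. Independent signals in this range therefore call for a reduction that does not also prove hardness of testing.
4. We do not treat signals that are exactly sparse and observed with no noise at all. Lattice reduction handles that case for $m>n$ [14], and we do not know whether our bounds persist there for $m\ll n$.
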